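# The price of row normalization: tight bounds for attention masked by the adjacency diffusion kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank attention can absorb any mask that supports fast matrix-vector multiplication. When the multiplication is approximate, each coordinate has to be accurate relative to its own row sum, because attention divides by it. We determine what this costs for the graph diffusion mask $\exp(\lambda\,\mathrm{Adj}(G))$, whose row sums can differ exponentially. For a connected graph with $L$ nodes and $|E|$ edges, we give an algorithm that runs in time $\tilde O(|E|^{6/5})$ for constant $\lambda$, and in time $\tilde O(|E|\sqrt L)$ for every $\lambda$. On sparse graphs both exponents are optimal unless the directed $k$-Cycle Hypothesis fails. The same bounds hold for approximating the total communicability of all nodes with small relative error. The proofs combine Laplacian solvers, moment matching and harmonic measure.

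## 1. Introduction & Related Work

Choromanski et al. (2022) showed that low-rank attention with a mask $M\in\mathbb R^{L\times L}$ reduces to matrix-vector products with $M$. For graph data they proposed three diffusion masks in the sense of Kondor & Lafferty (2002), built from the Laplacian, the normalized Laplacian and the adjacency matrix. They handled the first two with the near-linear algorithm of Orecchia et al. (2012). For the third,
$$M=\exp(\lambda\,\mathrm{Adj}(G)),$$
they designed a random-walk proxy, which became their GKAT architecture.

The third mask looks no harder, since $Mx$ can be computed in near-linear time with error $\epsilon\|M\|\|x\|$. That guarantee is too weak for attention. Take $\lambda=1$ and attach a long path to a star with $L/2$ leaves. Then $\|M\|\ge e^{\sqrt{L/2}}$, while the row at the far end of the path has sum $O(1)$. After normalization, the permitted error swamps that token's output.

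This leads to our question: *What does it cost to apply the adjacency diffusion mask so that the attention output of every token is correct?*

We know of no earlier study of this question. The best general bound we are aware of comes from the Taylor series, which needs about $\lambda\rho$ terms when the spectral radius of $G$ is $\rho$. This gives time $|E|^{3/2}$ for constant $\lambda$, and on sparse graphs it can be quadratic once $\lambda\ge\sqrt L$. Standard methods for the action of the exponential control normwise error (Al-Mohy & Higham, 2011), and entrywise methods compute the dense exponential (Xue & Ye, 2013). The guarantees of random-walk masks (Reid et al., 2025) involve a constant that, for this kernel, is exponential in $\lambda$ times the maximum degree. The closest algorithmic work solves *linear systems* entrywise (Ghadiri et al., 2025), and there almost-linear time is possible (Farfan et al., 2025).

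We obtain the following results.

1. The mask can be applied with the required accuracy in time
$$\tilde O\Big(|E|\cdot\big(1+\min\{(\lambda^2|E|)^{1/5},\ \sqrt{\lambda\rho},\ \sqrt{\mathrm{diam}(G)}\}\big)\Big).$$
On sparse graphs this is sub-quadratic for every $\lambda$ (Sec. 3).
2. For sparse graphs and $\lambda=L^\alpha$ with $0\le\alpha\le3/4$, the resulting exponent $(6+2\alpha)/5$ is optimal under the $k$-Cycle Hypothesis. This holds even for one token, constant features and additive error $1/3$ (Sec. 4). The corresponding exponent of the Taylor series is $3/2+\alpha$.

Several ingredients are borrowed. Local pushes go back to Andersen et al. (2006). Processing entries by decreasing size is due to Ghadiri et al. (2025), and covers defined by an inverse matrix are due to Farfan et al. (2025). We build our covers with the exponential shifts of Miller et al. (2013). Moment-preserving particle reduction appears in Litterer & Lyons (2012). The picture of diffusion dominated by islands with large eigenvalues comes from the parabolic Anderson model (Gärtner et al., 2007). Our reduction encodes indices by path lengths, as do Kociumaka & Polak (2023).

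Complete proofs are in the Appendix.

## 2. Preliminaries

Let $\phi$ be a feature map into $\mathbb R^m$, and let $q_i,k_i$ and $v_i\in\mathbb R^d$ be the queries, keys and values. Masked low-rank attention outputs
$$r_i=\frac{\phi(q_i)^\top\sum_jM_{ij}\phi(k_j)v_j^\top}{\phi(q_i)^\top\sum_jM_{ij}\phi(k_j)}.$$
All these sums are obtained from $m(d+1)$ products with $M$ (Choromanski et al., 2022).

**Definition 2.1 (row-accurate product).** For an entrywise nonnegative $M$, a vector $y$ is an *$\epsilon$-row-accurate* value of $Mx$ if
$$|y_v-(Mx)_v|\le\epsilon\|x\|_\infty(M\mathbf 1)_v\quad\text{for all }v.$$

This accuracy suffices for attention. Suppose that features and values have norm at most $1$ and that $\phi(q_i)^\top\phi(k_j)\ge1/\kappa$. With $\epsilon/(4\kappa m)$-row-accurate products, each numerator and denominator is off by at most $\epsilon/4$ times the denominator. For $\epsilon\le1$, every coordinate of every $r_i$ is then off by at most $\epsilon$. Conversely, for $\phi\equiv1$ and scalar values $x$, the output is exactly $(Mx)_i/(M\mathbf 1)_i$.

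Running time counts arithmetic operations, and $\tilde O$ hides factors polylogarithmic in $L$, $2+\lambda$ and $1/\epsilon$. No subroutine is asked for more than polylogarithmically many digits relative to the scale of its input. We write $A[X]$ for a principal submatrix and $\mu_{\max}$ for the largest eigenvalue. Logarithms are natural.

## 3. Diffusion, one growth rate at a time

**Theorem 3.1 (scalable adjacency diffusion masking).** *Let $G$ be a connected unweighted graph with spectral radius $\rho$, and let $\lambda\ge1/L$. With high probability, an $\epsilon$-row-accurate value of $\exp(\lambda\,\mathrm{Adj}(G))x$ can be computed in time $\tilde O(|E|h)$, where*
$$h=1+\min\{(\lambda^2|E|)^{1/5},\ \sqrt{\lambda\rho},\ \sqrt{\mathrm{diam}(G)}\}.$$

For polynomially bounded $\kappa$, masked attention therefore takes time $\tilde O(|E|hmd)$.

We derive this from a statement about matrices. Let $U\ge L$ exceed a sufficiently large constant. Let $A$ be a symmetric $L\times L$ matrix with $\|A\|\le U$ whose off-diagonal entries are $0$ or at least $1/U$. The nonzero ones define the edge set $E$. Put
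$$N_v(t)=\|e^{tA}e_v\|_2,\qquad \ell_v(t)=\max\{0,\log N_v(t)\}.$$

**Theorem 3.2.** *Let $1\le h\le U$ and $x\in[1,2]^L$, and assume $N_v(1)\ge1$ for all $v$. Assume also that either*

*(a) $\mu_{\max}(A)\le h^2$, or*

*(b) $A$ is entrywise nonnegative and $\|A\|_F^2\le h^5$.*

*Then, with probability at least $1-1/U$, Algorithm 1 runs in time $(|E|+L)h\cdot\mathrm{polylog}\,U$ and returns $y$ with $|y_v-(e^Ax)_v|\le U^{-8}N_v(1)$ for all $v$.*

In this setting $\tilde O$ hides $\mathrm{polylog}\,U$, and $a\lesssim b$ means $a\le e^{O(\log^2U)}b$.

*Sketch of the proof.* We split $e^{tA}x$ into about $h$ slices with different growth rates, and split time into about $h$ windows. Simulating every slice in every window would cost $|E|h^2$. However, $\ell_v$ is convex, so the rate that dominates at $v$ only increases with time. Each node therefore needs only $\tilde O(h)$ slice-window pairs, and the algorithm discovers them as it runs.

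### 3.1 Slices

A *slice* consists of a rate $z$ and sets of nodes $S\subseteq V'$ such that $H=zI-A[V']$ is positive semidefinite. Let $x_S$ be $x$ with the entries outside $S$ set to zero. Define
$$F(t)=e^{-tH}x_S,\qquad n_v(t)=\|e^{-tH}e_v\|_2,\qquad \sigma_v(t)=\inf_{r\ge0}e^{4hr}n_v(t+r).$$
We extend $F$ by zero outside $V'$, and add an index $j$ when several slices are involved.

**Lemma 3.3 (slicing).** *In time $\tilde O((|E|+L)h)$ one can find at most $\min\{L,O(h+\log U)\}$ slices, with rates at least $h/2$ apart and at most $\mu_{\max}(A)+h/4$, such that for all $t\ge0$*
$$\Big|(e^{tA}x)_v-\sum_je^{z_jt}F^j_v(t)\Big|\le U^{-9}N_v(t)+2\sqrt L\,U^{-10t},\tag{1}$$
$$0\le F^j_v(t)\le U^{34}\sigma^j_v(t).\tag{2}$$

The next lemma lets us recover a slice at time $1$ from averages over time. In case (b) it also covers rates far above $h^2$, which is needed for the exponent $1/5$.

**Lemma 3.4 (smoothness).** *These slices satisfy $|F^j_v(1+\zeta)|\le U^{O(1)}e^{-z_j}N_v(1)$ for all complex $\zeta$ with $|\zeta|\le1/(2h)$.*

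**Lemma 3.5 (clusters).** *For one of these slices, let $R=(I+H)^{-1}$. In time $\tilde O(|E|+L)$ one can find sets of nodes, called clusters, with each node in $O(\log U)$ of them, such that with high probability:*

*(i) if $v$ and $w$ share a cluster, then $R_{vw}\gtrsim1$;*

*(ii) if $R_{vw}\ge U^{-10}$, then $v$ and $w$ share a cluster.*

### 3.2 Particles

Set
$$\eta=e^{-\log^3U},\qquad p=2\lceil\log^3U\rceil,\qquad \Delta=1/\lceil h\log^3U\rceil,\qquad\delta=\Delta/p^2.$$
*Epoch* $i$ is $[i\Delta,(i+1)\Delta)$, for $0\le i\le1/\Delta$. Each epoch is divided into *windows* of length $\delta$.

Fix a slice, and take all nodes and neighbors within its set $V'$. A *particle* $(w,s,\omega)$ has a node, a time and a positive mass. It stands for the signal $\omega e^{-(t-s)H}e_w$ on $t\ge s$. Each node $v$ also has a *record* $Y_v$, a positive measure on time that is initially zero.

Take some particles with nodes in a set $X$ and times in a window $\mathcal I=[t_0,t_1)$. Let
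$$u(t)=\sum_{(w,s,\omega):\,s\le t}\omega\,e^{-(t-s)H[X]}e_w.$$
To *push* these particles through $X$, remove them and create the following:

- for $v\in X$, the measure $u_v(t)\,dt$ on $\mathcal I$, which is added to $Y_v$;
- for $v\in X$, a particle of mass $u_v(t_1)$ at time $t_1$;
- for each neighbor $a\notin X$ of $X$, particles at $a$ with mass distribution $(Au(t))_a\,dt$ on $\mathcal I$.

**Lemma 3.6 (pushing).** *An exact push preserves the sum of the records and the particle signals. Each created measure can be replaced by a positive measure with at most $p$ atoms, whose moments of order less than $p$ in the variable $(t-t_0)/\delta$ are correct to within $\eta/L$ times the pushed mass. The cost is $\tilde O(1)$ per pushed particle, per node of $X$ and per edge meeting $X$.*

The algorithm always makes these replacements.

### 3.3 The algorithm

Let $\beta(s)\propto e^{-1/(1-s^2)}$ be the standard bump on $(-1,1)$, with integral $1$. Write $1/\int\beta(s)e^{s\xi}ds=\sum_ra_r\xi^r$, let $q=\lceil\log U\rceil$, and put
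$$\beta^*=\sum_{r<q}(-1)^ra_r\beta^{(r)}.$$
Then $\int\beta^*(s)e^{s\xi}ds=1+O(\xi^q)$. So integrating a polynomial of degree less than $q$ against $\beta^*$ returns its value at $0$. For $\chi\in\{\beta,\beta^*\}$, let $\chi_t(s)=\Delta^{-1}\chi((s-t)/\Delta)$.

After epoch $i$ we estimate $\ell_v$ at $t=i\Delta$ by
$$\hat\ell_v(t)=\log\Big(1+\sum_je^{z_jt}\int\beta_t\,dY^j_v\Big).$$
During epoch $i\ge2$, let $\Lambda_v$ be the affine function that agrees with $\hat\ell_v$ at $(i-2)\Delta$ and $(i-1)\Delta$. The *initial threshold* of $v$ in a slice of rate $z$ is
$$\vartheta_v=\eta\cdot\min\{e^{\Lambda_v(s)-zs}:(i-1)\Delta\le s\le(i+2)\Delta\}.\tag{3}$$
In epochs $0$ and $1$ it is zero. Thresholds are evaluated only when needed.

> **Algorithm 1: Row-accurate diffusion**
>
> 1. Compute the slices and their clusters. In slice $j$, create a particle $(w,0,x_w)$ for each $w\in S_j$.
> 2. Go through the windows $\mathcal I$ in order. For each slice, start from the initial thresholds and repeat the following *round* until the slice has no particle in $\mathcal I$.
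>    - The *load* of a node is the total mass of its particles in $\mathcal I$. Let $W$ be the largest load. Call $v$ *heavy* if its load is at least $W/4$, and *live* if $\vartheta_v<W$. A *seed* is a heavy live node.
>    - Let $X$ be the set reachable from the seeds using only live nodes that share a cluster with some seed.
>    - Push the seeds' particles in $\mathcal I$ through $X$.
>    - Discard the particles in $\mathcal I$ at every non-live node that is heavy or adjacent to $X$.
>    - For $v\in X$, set $\vartheta_v\leftarrow\max\{\vartheta_v,\eta W\}$.
> 3. Output $y_v=\sum_je^{z_j}\int\beta^*_1\,dY^j_v$.

## 4. Diffusion masks can find cycles

The *$k$-Cycle Hypothesis* (Ancona et al., 2019) states that for every $\epsilon>0$ there is a $k$ such that directed $k$-cycles in graphs with $n$ arcs cannot be detected in time $O(n^{2-\epsilon})$. By color coding, it rules out such a running time for *directed girth*, the length of a shortest directed cycle. We need only this consequence, for randomized algorithms.

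**Theorem 4.1 (matching lower bound).** *Fix $\alpha\in[0,3/4]$ and $\epsilon>0$. For unweighted graphs $G$ with at most $L$ nodes and at most $L$ edges, let $M=\exp(L^\alpha\mathrm{Adj}(G))$. Suppose that, given $G$ and a node $v$, one of the following can be done in time $O(L^{(6+2\alpha)/5-\epsilon})$:*

- *approximating $(Mx)_v/(M\mathbf 1)_v$ to within $1/3$, for a given $0/1$ vector $x$;*
- *approximating $(M\mathbf 1)_v$ to within a factor $L$.*

*Then the girth of a directed graph with $n$ arcs can be computed in randomized time $O(n^{2-\epsilon'})$ for some $\epsilon'>0$.*

*Sketch of the proof.* We use $h$ stars of different sizes as sources with $h$ different growth rates. Paths and chains of 4-cycles attenuate these rates in slightly different proportions. From them we build trees whose $i$-th leaf favors the $i$-th rate. With one such tree on each side of a layered graph, one row of $M$ reveals whether any of $h$ inputs reaches *its own* output. Separating the rates takes paths of length about $h^2$, and a signal survives them if the stars have about $(h^2/\lambda)^2$ leaves. The stars then have total size $h^5/\lambda^2$, so $h\approx(\lambda^2L)^{1/5}$ reachability tests fit into one instance.

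## 5. Consequences & open questions

The vector $e^{\mathrm{Adj}(G)}\mathbf 1$ is the *total communicability* centrality of Benzi & Klymko (2013). For $x=\mathbf 1$, row accuracy is entrywise relative accuracy. Applying Theorem 3.1 to each connected component gives the upper bound below.

**Corollary 5.1.** *The total communicability of all nodes can be approximated within a factor $1\pm\epsilon$ in time $\tilde O(L+|E|^{6/5})$. Under the $k$-Cycle Hypothesis, the exponent $6/5$ cannot be lowered, even for one node and a factor-$2$ approximation.*

Under the same hypothesis, entrywise exponentiation is therefore polynomially harder than the entrywise solution of Laplacian systems.

Our lower bound concerns sparse graphs, and we do not determine the optimal exponent for dense ones. Theorem 3.2 allows edge weights, but its proof relies on symmetry, so directed graphs remain open. The polylogarithmic factors in Algorithm 1 are large and we report no experiments. A practical version is a further open problem.

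## 6. Conclusion

For masks with very uneven row sums, normwise matrix-vector products do not determine the cost of attention. The adjacency diffusion mask can still be applied on sparse graphs in sub-quadratic time, at every $\lambda$ and without a proxy kernel. Under the $k$-Cycle Hypothesis, its exponent is exactly $6/5$ at $\lambda=1$ and exactly $3/2$ in the worst case over $\lambda$.

## A. Appendix

### A.1 Tools and basic inequalities

Let $H$ be symmetric and positive semidefinite, with nonpositive off-diagonal entries and $\|H\|\le U^{O(1)}$. Each task below takes time $\mathrm{polylog}(U/\varepsilon)$ per row and nonzero entry, with failure probability at most any fixed power of $1/U$.

- **Solving.** Compute $(I+H)^{-1}b$ with error $\varepsilon\|b\|_2$. This is the symmetric M-matrix solver of Ahmadinejad et al. (2019).
- **Exponentiating.** Compute $e^{-H}b$ with error $\varepsilon\|b\|_2$. This reduces to solving, because some degree-$k$ polynomial in $(1+s/k)^{-1}$ is within $O(k2^{-k})$ of $e^{-s}$ on $[0,\infty)$ (Saff et al., 1976; Orecchia et al., 2012).

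We can also find $\mu_{\max}(B)$ to within any fixed additive error in near-linear time, for a principal submatrix $B$ of $A$. Given $z>\mu_{\max}(B)$, apply $O(\log U)$ power iterations of $(zI-B)^{-1}$ to $\mathbf 1$. The top eigenvector is nonnegative, so this estimates $z-\mu_{\max}(B)$ within a factor $2$. Shrink the gap by a constant factor and repeat.

For $t\ge0$, the matrix $e^{tA}$ is nonnegative and dominates each $e^{tA[X]}$ entrywise. The functions $N_v^2$ and $n_v^2$ are positive combinations of exponentials, so they are log-convex. Hence $\ell_v$ is convex and nondecreasing, with $\ell_v(0)=0$. The function $n_v$ is nonincreasing, with $n_v(0)=1$.

Row $v$ of $e^{(s+\theta)A}$ dominates $(e^{\theta A})_{vw}$ times row $w$ of $e^{sA}$, and likewise for $-H$. Also $(e^{\theta A})_{vw}\le N_v(\theta)$. With the definition of $\sigma$, this gives, for $s,\theta\ge0$,
$$(e^{\theta A})_{vw}\,e^{\ell_w(s)}\le e^{\ell_v(s+\theta)},\tag{4}$$
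$$(e^{-\theta H})_{vw}\,n_w(s)\le n_v(s+\theta),\qquad (e^{-\theta H})_{vw}\,\sigma_w(s)\le\sigma_v(s+\theta),\tag{5}$$
$$e^{-4h\theta}\sigma_v(s)\le\sigma_v(s+\theta)\le\sigma_v(s)\le n_v(s)\le e^{\ell_v(s)-zs}.\tag{6}$$
All our slices will have $\|H\|\le3U$.

### A.2 Proof of Lemma 3.3

Let $\tau=8(\log U)/h$, and let $V_1$ contain all nodes. Given $V_j$, put $B_j=A[V_j]$ and compute $z_j$ with $0\le z_j-\mu_{\max}(B_j)\le h/4$. Stop if $V_j=\emptyset$ or $z_j<-10\log U$. Otherwise compute $\hat f$ within $U^{-31}$ of $f=e^{-\tau H_j}\mathbf 1$ in every entry, and set
$$T_j=\{w:\hat f_w\ge U^{-8}\},\qquad V_{j+1}=V_j\setminus T_j,\qquad S_j=\{w:\hat f_w\ge U^{-30}\}\setminus\bigcup_{i<j}S_i.$$
Slice $j$ consists of $z_j$ and $S_j\subseteq V_j$.

**Counting the slices.** The row sums of $e^{\tau(B_{j+1}-z_jI)}$ are at most $2U^{-8}=2e^{-h\tau}$. Thus $\mu_{\max}(B_{j+1})\le z_j-3h/4$, and $z_{j+1}\le z_j-h/2$. So $O(h+\log U)$ slices have $\mu_{\max}(B_j)\le h^2$. In case (a) there are no others.

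Let $\psi\ge0$ be a unit top eigenvector of $B_j$. Since $\psi\le\mathbf 1$, we have $f\ge U^{-2}\psi$. Hence $\psi_w\le2U^{-6}$ outside $T_j$, and $T_j$ carries at least half of $\|\psi\|_2^2$. In particular $T_j\neq\emptyset$, so there are at most $L$ slices. By the eigenvalue equation, the rows of $A$ indexed by $T_j$ have total squared norm at least $\mu_{\max}(B_j)^2/2$. The sets $T_j$ are disjoint, so in case (b) at most $2h$ slices have $\mu_{\max}(B_j)>h^2$.

**Proof of (2).** For $w\in S_j$ we have $n_w(\tau)\ge f_w/\sqrt L\ge U^{-32}=e^{-4h\tau}$. Monotonicity gives $n_w(r)\ge U^{-32}$ for $r\le\tau$, and log-convexity gives $n_w(r)\ge e^{-4hr}$ for $r\ge\tau$. So $\sigma_w(0)\ge U^{-32}$. By (5), $F_v(t)\le2LU^{32}\sigma_v(t)$.

**Proof of (1).** Let $w\in V_j$ have $\hat f_w<U^{-30}$, and let $a\in T_j$. Then $n_w(\tau)\le2U^{-30}$ and $n_a(\tau)\ge U^{-9}$. For $s\ge\tau$, Cauchy–Schwarz and log-convexity give
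$$(e^{-sH_j})_{aw}\le n_a(s-\tau)\,n_w(\tau)\le n_a(s)\,n_w(\tau)/n_a(\tau).$$
For $s\le\tau$, symmetry and (5) give
$$(e^{-sH_j})_{aw}\le n_w(\tau)/n_a(\tau-s)\le n_a(s)\,n_w(\tau)/n_a(\tau)^2.$$
In both cases $(e^{sB_j})_{aw}\le2U^{-12}(e^{sB_j}\mathbf 1)_a$.

Both $e^{tB_j}e_w-e^{tB_{j+1}}e_w$ and $2U^{-12}e^{tB_j}\mathbf 1$ solve $\dot u=B_ju$ at the nodes of $V_{j+1}$. The second dominates the first at $t=0$, and on $T_j$ at all times. The off-diagonal entries of $B_j$ are nonnegative, so it dominates everywhere. Therefore
$$0\le(e^{tB_j}e_w-e^{tB_{j+1}}e_w)_v\le2U^{-12}\sqrt L\,N_v(t).$$

For each $w$, sum this over the slices preceding the one with $w\in S_j$, or over all slices if there is none. Multiplying by $x_w$ and summing over $w$ gives at most $U^{-9}N_v(t)$. What remains of the nodes in no $S_j$ evolves under a matrix with top eigenvalue below $-10\log U$, and contributes at most $2\sqrt L\,U^{-10t}$. ∎

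### A.3 Proof of Lemma 3.4

Drop the index $j$ and put $K=e^{-z}N_v(1)$. Then $K\ge n_v(1)$ and $K\ge e^{-z}$. Cauchy–Schwarz, (2) and (6) give
$$|F_v(t)|\le2\sqrt L\,K\quad(\mathrm{Re}\,t\ge1),\qquad F_v(t)\le U^{34}e^{4h(1-t)_+}K\quad(t\ge0).\tag{7}$$
We first prove the crude bound
$$|F_v(t)|\le U^{O(h^2)}K\qquad(t\in\mathbb C,\ |t-1|\le1/2).\tag{8}$$
If $z\le e^{100}h^2$, it follows from $|F_v(t)|\le2\sqrt L\le2\sqrt L\,e^zK$.

**Large rates.** Let $z>e^{100}h^2$, so we are in case (b). The matrix $B=zI-H$ is nonnegative and has spectrum in $[-z,z]$. At most $h$ of its eigenvalues have modulus above $h^2$; call these *large*. For $|\xi|=z+1$, the Neumann series and (7) give
$$|((\xi I-B)^{-1}x_S)_v|\le((I+H)^{-1}x_S)_v=\int_0^\infty e^{-s}F_v(s)\,ds\le U^{O(h)}K.$$
By Cauchy's formula, every polynomial $\pi$ therefore satisfies
$$|(\pi(B)x_S)_v|\le U^{O(h)}K\max_{|\xi|=z+1}|\pi(\xi)|.\tag{9}$$

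Fix $t$ as in (8) and let $f(\xi)=e^{(\xi-z)t}$, so that $F_v(t)=(f(B)x_S)_v$. Let $k=\lceil z/100\rceil$. Write $f=\pi_0+(\xi/z)^kg$, where $\pi_0$ is the Taylor polynomial of degree $k-1$ at $0$ and $g$ is entire. For $|\xi|\le z+1$,
$$|\pi_0(\xi)|\le e^{-z/2}\sum_{r<k}\frac{(2z)^r}{r!}\le e^{-z/2}(2ez/k)^k\le e^{-0.4z}.$$

We claim that $|g|\le9$ within distance $1$ of $[-z,z]$. On the circle $|\xi|=z/6$ we have $|f|\le e^{-z/4}$, so $|g|\le1$ there and, by the maximum principle, inside. At the remaining points put $y=(z-|\xi|)_+$. Then $|z/\xi|^k\le e^{0.07y}$ and $|f(\xi)|\le e^{2-y/2}$, so $|g|\le e^2+1$.

By Cauchy's estimates and the Hermite–Genocchi formula, all divided differences of $g$ on $[-z,z]$ have modulus at most $9$. Let $\pi_1$ interpolate $g$ at the large eigenvalues. Newton's formula gives $|\pi_1|\le9h(2z+1)^h=U^{O(h)}$ on $|\xi|\le z+1$. So $\pi=\pi_0+(\xi/z)^k\pi_1$ is also bounded by $U^{O(h)}$ there.

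The polynomial $\pi$ equals $f$ at the large eigenvalues. At the other eigenvalues,
$$|f-\pi|\le(h^2/z)^kU^{O(h)}\le e^{-z}U^{O(h)}\le U^{O(h)}K.$$
Together with (9), this proves (8).

**Improving the bound near $t=1$.** For $\mathrm{Re}\,\zeta\ge0$ the lemma follows from (7). Consider $e^{4h\zeta}F_v(1+\zeta)$ on either of the two quarter discs with $|\zeta|\le1/2$ and $\mathrm{Re}\,\zeta\le0$. By (7) its modulus is at most $U^{34}K$ on both straight sides. By (8) it is at most $U^{O(h^2)}K$ on the arc.

The harmonic measure of the arc from $\zeta$ is $O(|\zeta|^2)$, as one sees by mapping to a half disc with $\zeta\mapsto\zeta^2$. The two-constants theorem bounds the function by $U^{O(1+h^2|\zeta|^2)}K$. For $|\zeta|\le1/(2h)$ this is the claim. ∎

### A.4 Proof of Lemma 3.5

We have $R=\int_0^\infty e^{-\theta}e^{-\theta H}d\theta$. Its entries lie in $[0,1]$, and $R_{vv}\ge1/(4U)$. For $v,w\ne a$, the number $R_{vw}-R_{va}R_{aw}/R_{aa}$ is an entry of the inverse of a principal submatrix of $I+H$, so it is nonnegative. Thus, for all $v,a,w$,
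$$R_{vw}\ge R_{va}R_{aw}.\tag{10}$$

Identify the nodes with integers in $[1,L]$. Draw independent exponential variables $\xi_c$ with mean $100\log U$. With high probability all are $O(\log^2U)$. Let $\pi_v$ be the probability distribution with $\pi_v(c)\propto R_{vc}e^{\xi_c}$. Three linear solves give the first two moments of every $\pi_v$ to within $U^{-5}$.

Put $v$ in cluster $c$ if the computed value of $\sum_{c'}\pi_v(c')(c'-c)^2$ is at most $1/10$. This forces $\pi_v(c)>1/2$, and the only candidate for $c$ is the rounded mean. It also gives $R_{vc}\ge R_{vv}e^{-\xi_c}/2\gtrsim1$, so (i) follows from (10).

For (ii), fix $w$. By memorylessness, with probability at least $e^{-0.3}$ some $c$ has $\pi_w(c)\ge U^{30}\pi_w(c')$ for all $c'\neq c$. If $R_{vw}\ge U^{-10}$, then by (10) rows $v$ and $w$ of $R$ agree within a factor $U^{10}$. Hence $\pi_v(c)\ge U^{10}\pi_v(c')$, and both $v$ and $w$ join cluster $c$. Repeating the construction $O(\log U)$ times proves (ii). ∎

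We record two further facts. By (5) and (6), and by the equation $(I+H)R=I$,
$$\sigma_v(t)\ge R_{vw}\sigma_w(t),\qquad (1+H_{aa})R_{aw}=\sum_{a'\ne a}A_{aa'}R_{a'w}\quad(a\ne w).\tag{11}$$
The identity shows that adjacent nodes have $R_{aw}\ge U^{-4}$. So $\sigma_v\gtrsim\sigma_w$ whenever $v$ and $w$ are adjacent or share a cluster.

### A.5 Proof of Lemma 3.6

Extend $u$ by zero outside $X$ and outside $\mathcal I$, and let $\mathrm{Dir}_s$ be the unit point mass at time $s$. As distributions,
$$(\partial_t+H)u=\sum_{(w,s,\omega)}\omega\,e_w\mathrm{Dir}_s-u(t_1^-)\,\mathrm{Dir}_{t_1}-\sum_{a\notin X}(Au)_a\,e_a.$$
Solving this equation forward in time proves the first assertion.

Next we compute the moments. The function $\theta\mapsto e^{-\theta H[X]}$ is analytic and has norm at most $1$ for $\mathrm{Re}\,\theta\ge0$. Chebyshev interpolation therefore converges geometrically on every dyadic interval, and for $\theta\le\varepsilon/(3U)$ the function is within $\varepsilon$ of the identity. So, with error $\varepsilon$ on $[0,1]$,
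$$e^{-\theta H[X]}\approx\sum_kc_k(\theta)\,e^{-\theta_kH[X]},$$
with $\mathrm{polylog}(U/\varepsilon)$ terms and explicit piecewise polynomials $c_k$.

Each moment of $u$, and also $u(t_1^-)$, is then approximated by a sum $\sum_ke^{-\theta_kH[X]}b_k$. The vectors $b_k$ are obtained by integrating or evaluating the $c_k$ for each particle. We compute these sums by A.1, and multiply by $A$ to get the moments at the neighbors of $X$. Negative estimates of $u_v(t_1^-)$ are replaced by zero.

Finally, suppose we know the first $p$ moments of a positive measure on $[0,1]$ to within $\varepsilon'$. Expanding in Legendre polynomials shows that the errors are the moments of a polynomial density bounded by $2^{O(p)}\varepsilon'$. Add the moments of a constant density equal to twice this bound. The resulting numbers are the exact moments of a positive measure with density bounded below. Its Gauss quadrature has $p/2$ interior nodes and positive weights, and matches these $p$ moments. It can be computed to the required precision in polylogarithmic time (Golub & Welsch, 1969). Taking $\varepsilon=2^{-Cp}$ for a large constant $C$ completes the proof. ∎

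### A.6 Proof of Theorem 3.2

We assume that all randomized subroutines succeed.

**Step 1: progress.** By (11), a pushed particle of mass $\omega$ at $w$ sends mass at most
$$e\,\omega\sum_{a'\ne a}A_{aa'}R_{a'w}\le12U\omega R_{aw}$$
to a node $a\notin X$. The total pushed mass is at most $LW$. Hence every created measure has mass at most $U^{O(1)}W$, and its moments are reproduced to within $\eta W$.

A live neighbor $a\notin X$ of $X$ shares no cluster with a seed. By Lemma 3.5(ii), it receives mass at most $W/4$. Heavy nodes and non-live neighbors of $X$ lose their whole load. So $W$ at least halves in each round.

The threshold update now implies that a node belongs to $X$ in $O(\log(1/\eta))$ rounds per slice and window. In particular, the algorithm creates $U^{O(1)}$ measures and particles in total.

**Step 2: the test functions.** The bump satisfies the standard estimate $|\beta^{(r)}|\le C^{r+1}(r!)^2$. For $|\xi|\le1/2$ we have $|\int\beta(s)e^{s\xi}ds-1|\le2/3$, so $|a_r|\le3\cdot2^r$. Using $(r+q)!\le2^{r+q}r!\,q!$, we obtain
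$$\|\beta^*\|_1\le(C'q^2)^q,\qquad \delta^r|\chi_t^{(r)}|/r!\lesssim2^{-r}\quad(0\le r\le p).\tag{12}$$
Also $(e^{-\theta H})_{vv}\ge e^{-3U\theta}$, so
$$\int_0^\infty\beta_t(t+\theta)(e^{-\theta H})_{vv}\,d\theta\ge U^{-2}.\tag{13}$$

**Step 3: errors from moment matching.** Fix a slice. For a node $v$, a time $t\in[0,2]$ and $\chi\in\{\beta,\beta^*\}$, define
$$g_w(s)=\int_0^\infty\chi_t(s+\theta)(e^{-\theta H})_{vw}\,d\theta,\qquad \mathrm{val}=\int\chi_t\,dY_v+\sum_{(w,s,\omega)}\omega\,g_w(s).$$
The sum includes both current and discarded particles. Initially $\mathrm{val}=\int_0^\infty\chi_tF_v$, and exact pushes preserve it. We prove two statements together, by induction over the rounds:
$$\Big|\mathrm{val}-\int_0^\infty\chi_tF_v\Big|\le\eta^{1/2}\sigma_v(t)\quad\text{for all }v,t,\chi;\tag{14}$$
$$W\lesssim\sigma_w(s)\quad\text{for all }s\in[t_0,t_1]\text{ and all }w\text{ in or adjacent to }X.\tag{15}$$

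Suppose (14) holds at the start of a round. For a particle $(w,s,\omega)$, apply it with $v=w$, $t=s$ and $\chi=\beta$. Every term of $\mathrm{val}$ is then nonnegative. So (13), (2) and (6) give $\omega\le U^{O(1)}\sigma_w(s)$, with an absolute exponent. Summing over the particles of a seed proves (15) at the seeds. The remark after (11) extends it to $X$ and its neighbors.

Now suppose (15) holds, and consider replacing one measure of particles at $w$. Expand $g_w$ to order $p$ about $t_0$. By (12), the moment errors change $\mathrm{val}$ by $\lesssim\eta WQ$, and the remainder changes it by $\lesssim2^{-p}WQ$, where
$$Q=\sup_{s\in[t_0,t_1]}\int_{\theta\ge0,\ |s+\theta-t|\le\Delta}(e^{-\theta H})_{vw}\,d\theta.$$
By (15), (5) and (6), $WQ\lesssim\sigma_v(t)$. Since $2^{-p}\le\eta$, the change is $\lesssim\eta\sigma_v(t)$. The same bound holds for a measure added to $Y_v$, by expanding $\chi_t$ itself.

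These bounds have constants independent of the round, and there are $U^{O(1)}$ replacements. Their sum is at most $\eta^{1/2}\sigma_v(t)$, which closes the induction.

**Step 4: errors from discarding.** We prove by induction on $i$ that, after epoch $i$ and with $t=i\Delta$,
$$\Big|\int\chi_t\,dY_v-\int_0^\infty\chi_tF_v\Big|\le2\eta^{1/2}e^{\ell_v(t)-zt}\quad\text{in every slice},\tag{16}$$
$$|\hat\ell_v(t)-\ell_v(t)|\le C\log U,\tag{17}$$
where $C$ is an absolute constant.

At that moment all current particles have time at least $t+\Delta$, so they contribute nothing to $\mathrm{val}$. A discarded particle $(w,s,\omega)$ had $\omega\lesssim W\le\vartheta_w$ when it was discarded. Let $\theta\ge0$ satisfy $|s+\theta-t|\le\Delta$. We claim that
$$\vartheta_w(e^{-\theta H})_{vw}\lesssim\eta\,e^{\ell_v(t)-zt}.$$

- If the threshold had been raised, then $\vartheta_w\lesssim\eta\sigma_w(s)$ by (15). The claim follows from (5) and (6).
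- Otherwise the threshold is given by (3) for the epoch containing $s$, and $t-\theta$ lies in the range of that minimum. Convexity and the earlier cases of (17) give $\Lambda_w\le\ell_w+7C\log U$ on this range. Hence $\vartheta_w\lesssim\eta\,e^{\ell_w(t-\theta)-z(t-\theta)}$, and the claim follows from (4).

Summing over the discarded particles, and adding (14), proves (16).

By (2) and (6), $e^{zt}\int_0^\infty\beta_tF_v\le U^{O(1)}e^{\ell_v(t)}$. With (16), this gives the upper bound in (17). For the lower bound, $F_v(t+\theta)\ge(e^{-\theta H})_{vv}F_v(t)$ and (13) give $\int_0^\infty\beta_tF_v\ge U^{-2}F_v(t)$. Since $(e^{tA}x)_v\ge N_v(t)$, (1) yields
$$\sum_je^{z_jt}F^j_v(t)\ge N_v(t)/2-2\sqrt L.$$
If $N_v(t)\ge8\sqrt L$, the lower bound follows from (16). Otherwise it follows from $\hat\ell_v\ge0$. The constants obtained here do not depend on $C$, so the induction closes.

**Step 5: the output.** The kernel $\beta_1^*$ reproduces the value at $1$ of any polynomial of degree less than $q$. Apply this to the Taylor polynomial of $F_v$ at $1$. By Lemma 3.4, Cauchy's estimates and (12),
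$$e^z\Big|\int\beta^*_1F_v-F_v(1)\Big|\le U^{O(1)}(2C'q^2h\Delta)^qN_v(1)=U^{-\omega(1)}N_v(1).$$
Combine this with (16) and (1) at $t=1$, using $e^{\ell_v(1)}=N_v(1)\ge1$. We get $|y_v-(e^Ax)_v|\le U^{-8}N_v(1)$.

**Step 6: running time.** Keep the loads in a priority queue. Find $X$ by marking the clusters of the seeds and running a graph search. Charge the handling of each particle to its creation. By Step 1 and Lemma 3.6, it suffices to show that each node $v$ belongs to $X$ for only $\tilde O(h)$ pairs of a slice and an epoch. Epochs $0$ and $1$ account for $\tilde O(h)$ pairs.

Suppose $v\in X$ during epoch $i\ge2$ in a slice of rate $z$. Put
$$\varphi_k=\ell_v(k\Delta)-zk\Delta,\qquad d_k=\varphi_{k+1}-\varphi_k.$$
The sequence $d_k$ is nondecreasing, and $|d_k|\le U^{O(1)}$. Since $v$ is live, (15) gives $\vartheta_v\lesssim\sigma_v(i\Delta)$. By (6), $\log\sigma_v(i\Delta)\le\varphi_k+1$ for $i-2\le k\le i+5$. With (3) and (17), there is a fixed $P=O(\log^3U)$ such that
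$$\varphi_k\ge\varphi_{i-1}+3\min\{0,d_{i-2}\}-P\qquad(i-2\le k\le i+5).$$
Taking $k=i-2$ gives $d_{i-2}\le P$. Taking $k=i+5$ gives $6d_{i+4}\ge3\min\{0,d_{i-2}\}-P$. So one of two cases holds.

- $|d_{i-2}|\le P$. For fixed $v$ and $i$, this confines $z$ to an interval of length $2P/\Delta$. The rates are $h/2$ apart, so there are $\tilde O(1)$ such slices per epoch.
- $d_{i-2}<-P$ and $d_{i+4}\ge\frac23d_{i-2}$. The negative part of $d_k$ then shrinks by a constant factor in six steps. So there are $O(\log U)$ such epochs per slice.

There are $\tilde O(h)$ epochs and $\tilde O(h)$ slices, so each case accounts for $\tilde O(h)$ pairs. ∎

### A.7 Proof of Theorem 3.1

Scale so that $\|x\|_\infty=1$, and write $x=(\mathbf 1+x_+)-(\mathbf 1+x_-)$. Take $U$ to be a sufficiently large polynomial in $L$, $2+\lambda$ and $1/\epsilon$. Since $N_v(1)\le(e^A\mathbf 1)_v$, two applications of Theorem 3.2 give a row-accurate product.

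For $A=\lambda\,\mathrm{Adj}(G)$ we have $N_v(1)\ge1$. Case (b) applies with $h=1+(2\lambda^2|E|)^{1/5}$, and case (a) applies with $h=1+\sqrt{\lambda\rho}$.

For the third bound, let $\psi$ be the unit Perron vector of $G$. Its entries at adjacent nodes differ by a factor at most $\rho\le L$. Hence $\psi_v\ge e^{-r}$, where $r=(\mathrm{diam}(G)+1)\log L$. Choose $c$ so that $A=\lambda\,\mathrm{Adj}(G)-cI$ has $\mu_{\max}(A)\in[r,r+1]$. Then $N_v(1)\ge e^r\psi_v\ge1$, and case (a) applies with $h=\sqrt{r+1}$. Multiply the result by $e^c$. ∎

### A.8 Proof of Theorem 4.1

The notation in this proof is local. Put $b=(1+2\alpha)/5\in[1/5,1/2]$, fix $0<\nu<\min\{\epsilon,b\}/10$, and let $L=\lceil n^{1/(1-3\nu)}\rceil$.

**Reduction to batches.** We may assume that the input has no isolated vertices. Breadth-first search finds a shortest cycle through a given vertex in time $O(n)$. Run it from every vertex of degree above $L^\nu$, and delete those vertices. Then run it from $\tilde O(n/L^\nu)$ random vertices. With high probability this finds a shortest remaining cycle if its length exceeds $L^\nu$. These steps take time $\tilde O(n^2/L^\nu)$.

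Let $h=\lceil L^{b-\nu}\rceil$, and cover the vertices by $O(n/h)$ batches of size $h$. It remains to decide, for each $k\le L^\nu$ and each batch, whether a vertex of the batch lies on a closed walk of length $k$. We answer each such question with one instance, built in time $\tilde O(L)$. After amplifying the success probability, the total time is $\tilde O(L^{2-\min\{\epsilon,b\}})$, which is $O(n^{2-\epsilon'})$ by the choice of $\nu$.

Fix $k$ and number the batch $1,\dots,h$. Add a new vertex $0$ whose only arc is a loop. Set
$$D=\lceil L^{1-b}/\log L\rceil,\quad g=k\lceil\log^2L\rceil,\quad\Gamma=g\log\sqrt D,\quad\varrho=gh^2\log^5L,\quad\Lambda=\lambda\sqrt D/2,$$
where $\lambda=L^\alpha$. Then $\Lambda=\Theta(L^{2b}/\sqrt{\log L})$ and $D/h\to\infty$. Also $(\varrho+kg)\log L=o(\Lambda)$. For $0\le l\le h$, let
$$D_l=D+l\lfloor D/h\rfloor,\qquad\bar\mu_l=D_l/\sqrt{D_l-1}.$$

**Cables.** A *thin cable* is a path. A *thick cable* is a path of even length in which every second node, starting with the first interior one, is replaced by two twins. The adjacency matrix preserves the space of vectors that agree on twins. On this space a thick cable acts as a path with edge weights $\sqrt2$, and we work in this weighted description.

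For $w\in\{1,\sqrt2\}$, let $\theta_w(\mu)=\operatorname{arccosh}(\mu/(2w))$. The resolvent at $\mu$ of a half-line with edge weights $w$ has diagonal entry $e^{-\theta_w(\mu)}/w$ at its endpoint. Put
$$\boldsymbol\theta_l=(\theta_1(\bar\mu_l),\theta_{\sqrt2}(\bar\mu_l)),\qquad u_l=\boldsymbol\theta_l/\|\boldsymbol\theta_l\|_2.$$

We have $d\theta_w/d\log\mu=1+O(\mu^{-2})$ and $\theta_1-\theta_{\sqrt2}=\log\sqrt2+o(1)$. So the angle of $(\theta_1,\theta_{\sqrt2})$ grows at rate $\Theta(1/\log^2L)$ in $\log\mu$. Thus $u_l$ turns monotonically within the positive quadrant, by $\Theta(1/(h\log^2L))$ per step.

Let $q_l$ be $\varrho\,((1,1)-u_l)$ with both coordinates rounded to even integers. For $i\ne l$,
$$\langle q_i-q_l,\boldsymbol\theta_l\rangle=\varrho\|\boldsymbol\theta_l\|_2\,(1-\langle u_i,u_l\rangle)+O(\log L)\ge3\Gamma.\tag{18}$$
Choose integers $P_l=\Theta(\Lambda/\log L)$ such that
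$$\lambda\bar\mu_l-(P_l+kg)\theta_1(\bar\mu_l)-2\langle q_l,\boldsymbol\theta_l\rangle=\Lambda+O(\log L).\tag{19}$$

**Trees.** Suppose we are given $h+1$ pairs of cable lengths, each length at most $Q$, ordered so that both coordinates are monotone. Place them at the leaves of a balanced binary tree. Label every node by the coordinatewise minimum below it, and add a new root labeled $(0,0)$ on top. Replace each edge with label difference $(r_1,r_2)$ by a thin cable of length $r_1+1$ followed by a thick cable of length $r_2$.

The path from the root to a leaf consists of $O(\log L)$ cables. Its total thin and thick lengths are the prescribed pair, up to $O(\log L)$. By monotonicity, the label differences on one level sum to $O(Q)$. So the tree has size $O(Q\log L+h)$.

**The instance.** The graph has four parts.

1. The *core* has layers $0,\dots,k$, each a copy of the vertex set. For every arc $(a,a')$, a thin cable of length $g$ joins $a$ in each layer to $a'$ in the next. Let $s_i$ and $t_i$ be the copies of vertex $i$ in layers $0$ and $k$.
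2. Take two trees for $q_0,\dots,q_h$. The first has root $o$ and leaves $s_i$. The second has root $v$ and leaves $t_i$.
3. Take a third tree, also rooted at $o$, for the pairs $(P_l-g,0)$ in sorted order. Extend leaf $l$ by a thin cable, its *stem*, ending at a node $a_l$. The stem has length $g$ for $l\ge1$, and $2g$ for $l=0$.
4. Join $a_l$ to the center $c_l$ of a star with $D_l$ leaves.

The total size is $O(kgn+\varrho\log L+\Lambda+hg+hD)=o(L)$.

**The spectrum.** The edges outside the stars form a graph of norm $O(L^\nu)=o(\sqrt D)$. By Weyl's inequality, all but $h+1$ eigenvalues are at most $O(L^\nu)$.

A star with $D_l$ leaves and an infinite ray attached to its center has eigenvalue $\bar\mu_l$. Its positive eigenvector decays along the ray by a factor $\sqrt{D_l-1}$ per step. Truncate this vector to star $l$ and its stem, and normalize it to a unit vector $\bar\psi_l$. Its residual in our graph is $L^{-\omega(1)}$.

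The numbers $\bar\mu_l$ are at least $1/L$ apart. So the top $h+1$ eigenpairs $(\mu_l,\psi_l)$ are within $L^{-\omega(1)}$ of $(\bar\mu_l,\bar\psi_l)$, and $\psi_l(c_l)=\Theta(1)$. With $\gamma_l=e^{\lambda\mu_l}\psi_l(v)$,
$$\Big\|Me_v-\sum_l\gamma_l\psi_l\Big\|_2\le e^{o(\Lambda)}.\tag{20}$$

**The coefficients.** Fix $l$ and eliminate the stars from the equation for $\psi_l$. On the remaining nodes it reads
$$(\mu_lI-Z)\psi_l=\psi_l(c_l)\,e_{a_l}.$$
Here $Z$ is the weighted adjacency matrix plus the diagonal entries $\mu_l/(\mu_l^2-D_i)$ at $a_i$ for $i\neq l$. Since $\mu_l^2=D_l+O(1)$ and $D/h\to\infty$, we have $\|Z\|=o(\mu_l)$.

We use the self-avoiding path expansion of the resolvent, obtained by iterating the Schur complement formula (Aizenman & Warzel, 2015, Ch. 6):
$$(\mu_lI-Z)^{-1}_{a_lv}=\sum_{\pi}\ \prod_jZ_{\pi_j\pi_{j+1}}\prod_j(\mu_lI-Z^{(j)})^{-1}_{\pi_j\pi_j}.$$
The sum is over simple paths $\pi$ from $a_l$ to $v$, and $Z^{(j)}$ omits the nodes $\pi_0,\dots,\pi_{j-1}$.

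Every diagonal factor is $(1+o(1))/\mu_l$, so every term is positive. Suppose $\pi_j$ is interior to a cable of weight $w$, at distance $s$ from the end that the path is approaching. Its predecessor has been removed, so the first $s$ terms of its Neumann series are those of a half-line. The factor is therefore $(1+O(2^{-s}))e^{-\theta_w(\mu_l)}/w$. It follows that a cable of length $r'$ contributes $\exp(-r'\theta_w(\bar\mu_l)+O(1))$.

Consider a path that first meets the core at $s_i$, last meets it at $t_j$, and uses $r$ core cables. Excursions into the trees do not change the layer, so $r\ge k$ and $r\equiv k\pmod 2$. The paths with $r=k$ correspond exactly to directed walks of length $k$ from $i$ to $j$.

A path is determined by its sequence of oriented core cables, so at most $(2L)^r$ paths have a given $r$. Each uses $O(r\log L)$ cables in total. By (19), the logarithm of its contribution to $\gamma_l$ is at most
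$$\Lambda-\langle q_i+q_j-2q_l,\boldsymbol\theta_l\rangle-(r-k+\mathbb 1_{l=0})\,g\,\theta_1(\bar\mu_l)+O(r\log L+\log^2L),$$
with equality when $r=k$.

We have $g\theta_1(\bar\mu_l)=(1+o(1))\Gamma$ and $k\log L+\log^2L=o(\Gamma)$. Summing over paths and using (18) gives:

- $\gamma_0=e^{\Lambda-\Gamma+o(\Gamma)}$;
- $\gamma_l\ge e^{\Lambda-o(\Gamma)}$ if $l\ge1$ lies on a closed walk of length $k$;
- $0\le\gamma_l\le e^{\Lambda-2\Gamma+o(\Gamma)}$ for every other $l\ge1$.

**Reading the answer.** Let $x$ be the indicator of the support of $\bar\psi_0$. The vectors $\bar\psi_l$ are nonnegative and have disjoint supports, with $1\le\|\bar\psi_l\|_1\le\sqrt L$. Since $\Gamma=o(\Lambda)$, (20) gives
$$(M\mathbf 1)_v=(1+o(1))\sum_l\gamma_l\|\bar\psi_l\|_1,\qquad \frac{(Mx)_v}{(M\mathbf 1)_v}=\frac{\gamma_0\|\bar\psi_0\|_1}{\sum_l\gamma_l\|\bar\psi_l\|_1}+o(1).$$

Note that $\log L=o(\Gamma)$. If a vertex of the batch lies on a closed walk of length $k$, the ratio is $o(1)$ and the row sum is at least $e^{\Lambda-o(\Gamma)}$. Otherwise the ratio is $1-o(1)$ and the row sum is $e^{\Lambda-\Gamma+o(\Gamma)}$. Either assumed algorithm distinguishes the two cases. ∎
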